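\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{thrm}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Prophet Inequalities under Pooling and Commitment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
A prophet inequality for selecting a point in a polytope is preserved when polytopes are pooled by Minkowski addition. We ask when it also holds for what is left of the pool after part of its capacity has been committed. The answer depends only on the largest number of coordinates that change along an edge of a summand. If this number is one, the best factor is $1$. If it is two, the best factor is $\frac12$. If it is three or more, no positive factor is possible: copies of any single such polytope generate every packing polytope with a positive constraint matrix. The middle case extends the $\frac12$-prophet inequality for polymatroids, knapsacks and their Minkowski sums to every down-closed convex region with a submodular support function. In particular, it holds for arbitrary flow networks with gains and losses.

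\section{Introduction}

In a stopping problem, a decision maker sees random rewards one at a time and must act on each before the next is revealed. A prophet inequality measures the cost of this restriction. It guarantees a fraction of the expected reward of a prophet, who sees all rewards in advance. When one of $n$ independent non-negative rewards may be kept, the best fraction is $\frac12$ \citep{KS}.

\citet{BPV} study the extension in which a point of a known polyhedron is chosen one coordinate at a time. Coordinate $i$ is the service level of request $i$, and fractional levels are allowed. They obtain the factor $\frac12$ for one knapsack constraint and for polymatroids, and $\frac1{K+1}$ for $K$ constraints. They also observe that a factor valid for two polytopes is valid for their Minkowski sum. The sum describes what two suppliers can deliver together, so pooling suppliers does no harm.

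A pool, however, is seldom idle when planning begins. Part of its capacity has been promised to earlier requests, and the operator remains free to decide which supplier honors each promise. The relevant feasible region is then the \emph{residual} of the pool. This leads to our question: \emph{for which suppliers does a prophet inequality hold on every residual of every pool?}

Transmission networks show why residuals matter. Suppose a line takes in up to $u$ units of energy at its tail and delivers a fraction $\gamma$ of them at its head. We can view the line as a supplier who receives $u$ units at the tail and may return any part of them there or forward it to the head. The feasible region of this supplier is a triangle. The network is the pool of these triangles and of the generators, after the input of each line has been committed. The Minkowski sum property covers the pool, but says nothing about the network.

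Let $\sigma(P)$ be the largest number of coordinates that change along an edge of a polytope $P$. Knapsacks and polymatroids have $\sigma\le2$. We show that this number answers the question completely.
\begin{itemize}
\item[(i)] Every packing polytope with $\sigma\le 2$ admits a $\frac12$-prophet inequality, as does every down-closed convex region with a submodular support function. In fact, half of the prophet's interim allocation is implementable.
\item[(ii)] If $\sigma(P)\ge3$, then every polytope $\{z\ge0: Az\le\mathbf 1\}$ with $A$ entrywise positive is exactly a residual of a pool of rescaled copies of $P$.
\item[(iii)] For any family of suppliers, the best factor valid on all residuals of all pools is $1$, $\frac12$ or $0$. No other value occurs.
\end{itemize}
Thus the polytopes with $\sigma\le2$ form the unique largest class that is closed under changes of units, pooling and commitment and has a constant-factor prophet inequality. The class is strictly larger than that of Minkowski sums of rescaled polymatroids. It contains all networks with gains and losses, whatever their size or depth.

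Both main proofs work with prices rather than quantities. For (i), duality shows that a commitment can only raise the opportunity cost of serving other requests. For (ii), pooling imposes several linear relations on prices at once, and commitment hides auxiliary prices. An edge that changes three coordinates suffices to express addition, and then any system of linear inequalities on positive prices.

We review earlier work below. Section \ref{sec:model} sets up the model, Section \ref{sec:edges} proves (i)--(iii), and Section \ref{sec:app} gives applications.

\textit{Literature Review.} \citet{KW} proved the factor $\frac12$ for matroids, and \citet{DK} extended it to polymatroids by a reduction to matroids. That reduction splits requests into units that trade one for one, a property which fails in networks with losses. The pricing rule in Theorem \ref{thm:half}, and its accounting by revenue and surplus, are those of Kleinberg and Weinberg; see \citet{DFKL} for a general framework. Our addition is Lemma \ref{lem:cost}, which replaces their matroid exchange arguments. The correlated benchmark and the passage from rewards to selection guarantees by duality follow \citet{LS}.

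Recent work strengthens the matroid result in other directions. \citet{Abdi} obtain $\frac12$ from one sample per distribution, and \citet{MNV} obtain $\frac1{k+1}$ for $k$-matchoids. For divisible items with fixed supplies and concave valuations with diminishing returns, \citet{OSS} obtain $\frac12$ by posted prices. Section \ref{sec:bundles} extends their factor, though not their pricing scheme, to all the regions in (i).

Polyhedra with $\sigma\le2$ were introduced under the name \emph{polybasic} by \citet{FMTK}, who related them to submodular support functions and generalized flows. Lemmas \ref{lem:closed} and \ref{lem:sub} belong to that theory, and we include proofs for completeness. Submodular norms are used for other on-line problems by \citet{PRS}. Statement (iii) is a maximal domain theorem in the spirit of \citet{GS}. The method behind (ii), building relations by conjunction and projection, is standard in constraint satisfaction; see \citet{Sch} and, for linear relations, \citet{JT}. We are not aware of an earlier result of the form (i), (ii) or (iii).

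\section{Model}\label{sec:model}

Write $[n]=\{1,\dots,n\}$, $e_i$ for a unit vector, and $y\vee y'$, $y\wedge y'$ for the coordinatewise maximum and minimum. Vectors on a subset of the coordinates are padded with zeros when needed.

A \textbf{packing region} on a finite set $E$ is a non-empty compact convex set $P\subseteq\R^E_+$ such that $0\le x'\le x\in P$ implies $x'\in P$. If it is a polytope, we call it a \textbf{packing polytope}. Its support function is $h_P(y)=\max_{x\in P}y\cdot x$. A vector $x\ge0$ lies in $P$ if and only if $y\cdot x\le h_P(y)$ for all $y\ge0$. For a polytope, $\sigma(P)$ is the largest support size of an edge direction, with $\sigma(\{0\})=0$.

The \textbf{on-line selection problem} is that of \citet{BPV}. Order the coordinates so that $E=[n]$. The rewards $r_1,\dots,r_n$ are independent and non-negative, with known distributions of finite support. An on-line policy chooses levels $q_i(r_1,\dots,r_i)$ such that $(q_1,\dots,q_n)\in P$ at every profile, and earns $\E[\sum_i r_iq_i]$. The prophet chooses a maximizer $w^*(r)$ of $r\cdot w$ over $P$, and earns $\E[h_P(r)]$.

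The prophet's \textbf{interim allocation} is $W_i^*(r_i)=\E[w_i^*\mid r_i]$. We say that $\frac12W^*$ is \textbf{implementable} if some on-line policy has $\E[q_i\mid r_i]=\frac12W_i^*(r_i)$ for all $i$ and $r_i$. Such a policy earns half of the prophet's value. Let $\rho(P)$ be the largest number in $[0,1]$ such that, for every order and all distributions, some on-line policy earns at least $\rho(P)$ times the prophet's value.

\subsection{Minkowski Sums and Residuals}

A \textbf{copy} of $P$ is obtained by renaming its coordinates and multiplying each by a positive constant. This is a change of units and does not affect $\rho$ or $\sigma$. A \textbf{pool} over a family $\mathcal F$ of packing polytopes is a Minkowski sum of finitely many copies of members of $\mathcal F$. Their coordinate sets may overlap in any way. For a packing polytope $Q$ on $E$, a commitment $x\in Q$ and a set $S\subseteq E$ of coordinates that remain open, the \textbf{residual} is
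\[
Q[x,S]=\{z\in\R^S_+:\ x+z\in Q\}.
\]
Pools and residuals are again packing polytopes. Let $\langle\mathcal F\rangle$ be the set of all residuals of pools over $\mathcal F$. Our aim is to determine
\[
\rho^*(\mathcal F)=\inf\{\rho(R):\ R\in\langle\mathcal F\rangle\}.
\]
Without residuals, the infimum would be $\inf_{P\in\mathcal F}\rho(P)$, by Theorem 1 of \citet{BPV}: one runs the policies of the summands side by side.

\begin{lemma}\label{lem:closed}
Let $s\in\{1,2\}$. If $\sigma(P)\le s$ for all $P\in\mathcal F$, then $\sigma(R)\le s$ for all $R\in\langle\mathcal F\rangle$.
\end{lemma}
\begin{proof}
Each edge of a Minkowski sum is parallel to an edge of a summand, so the claim holds for pools. A residual is obtained by successive cuts of the form $x_k\ge t$ or $x_k\le t$, followed by a translation and the removal of constant coordinates.

After one cut, an edge is either part of an old edge, or the intersection of the hyperplane $x_k=t$ with an old two-dimensional face not contained in it. In the second case, let $u,v$ be non-parallel edge directions of that face. The new edge has direction $v_ku-u_kv$. If $u_kv_k=0$, this is parallel to $u$ or $v$. Otherwise both supports contain $k$ and coordinate $k$ cancels, so the new support has size at most $2s-2\le s$.
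\end{proof}

\section{Edges and Prophet Inequalities}\label{sec:edges}

\subsection{At Most Two Coordinates}

Call a packing region $P$ \textbf{substitutable} if
\[
h_P(y\vee y')+h_P(y\wedge y')\le h_P(y)+h_P(y')\qquad\forall y,y'\in\R^E_+.
\]
Such a region need not be a polytope. The non-negative part of an $\ell_p$ ball is an example.

\begin{lemma}\label{lem:sub}
A packing polytope $P$ with $\sigma(P)\le2$ is substitutable.
\end{lemma}
\begin{proof}
Fix $i\ne j$ and $\alpha>0$. For almost every $y>0$, the segment from $y$ to $y+\alpha e_i$ avoids the normal cones of $P$ of codimension at least two, and meets those of codimension one only at finitely many points, none of them an endpoint. Away from these points the maximizing vertex is unique and equals $\nabla h_P$.

When the maximizing vertex changes, at a point $y'$ of the segment, it moves along an edge by a vector $v$ with $y'\cdot v=0$ and $v_i>0$. Since $y'>0$, the vector $v$ has a negative entry. It has at most two non-zero entries, so $v_j\le0$. Hence $\partial_jh_P(y+\alpha e_i)\le\partial_jh_P(y)$ for almost every $y>0$.

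The Lipschitz function $h_P(y+\alpha e_i)-h_P(y)$ is therefore non-increasing in $y_j$ on $\R^E_+$, for every $j\ne i$. Now raise the coordinates in which $y$ exceeds $y'$ one at a time, once from $y\wedge y'$ to $y$ and once from $y'$ to $y\vee y'$. Each increment of $h_P$ on the second path is at most the corresponding increment on the first. Summing proves the claim.
\end{proof}

The next lemma says that the value displaced by a bundle $a$ grows with the commitments already made.

\begin{lemma}\label{lem:cost}
Let $P$ be substitutable. Fix $w_i,c_i\in\R^E_+$ for $i\in[n]$, and for $x\in P$ define
\[
V(x)=\max\Big\{\sum_{i\in[n]}c_i\cdot z_i:\ 0\le z_i\le w_i\ \ \forall i\in[n],\quad x+\sum_{i\in[n]}z_i\in P\Big\}.
\]
Then $V$ is non-negative and upper semicontinuous. Moreover, if $x,a,b\ge0$ and $x+a+b\in P$, then
\begin{equation}\label{eq:cost}
V(x)-V(x+a)\le V(x+b)-V(x+a+b).
\end{equation}
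\end{lemma}
\begin{proof}
Taking $z=0$ shows $V\ge0$. Dualizing the constraint $x+\sum_iz_i\in P$ gives
\[
V(x)=\max_{0\le z\le w}\ \inf_{y\ge0}\Big\{\sum_ic_i\cdot z_i+h_P(y)-y\cdot\Big(x+\sum_iz_i\Big)\Big\}.
\]
The expression is affine in $z$, which ranges over a compact box, and is convex and continuous in $y$. By the minimax theorem,
\begin{equation}\label{eq:dual}
V(x)=\inf_{y\ge0}\{H(y)-y\cdot x\},\qquad H(y)=h_P(y)+\sum_{i\in[n]}\sum_{k\in E}w_{ik}(c_{ik}-y_k)^+.
\end{equation}
As an infimum of affine functions, $V$ is upper semicontinuous.

The function $H$ is submodular, because it differs from $h_P$ by a separable function. For any $y,y'\ge0$, use $y\wedge y'$ and $y\vee y'$ in \eqref{eq:dual} to get
\begin{align*}
V(x)+V(x+a+b)&\le H(y\wedge y')+H(y\vee y')-x\cdot(y+y')-(a+b)\cdot(y\vee y')\\
&\le\big[H(y)-y\cdot(x+a)\big]+\big[H(y')-y'\cdot(x+b)\big].
\end{align*}
The second line uses submodularity and $(a+b)\cdot(y\vee y')\ge a\cdot y+b\cdot y'$. Taking infima over $y$ and $y'$ yields \eqref{eq:cost}.
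\end{proof}

We state the main result of this subsection for requests that ask for whole bundles, so the number of requests is unrelated to $|E|$.

\begin{thrm}\label{thm:half}
Let $P\subseteq\R^E_+$ be substitutable. Let $w_1,\dots,w_n\in\R^E_+$ be random vectors of finite support, arbitrarily correlated, with $\sum_iw_i\in P$ always. Let $d_1,\dots,d_n$ be independent, with $d_i$ distributed as $w_i$. Then there are bundles $a_i=a_i(d_1,\dots,d_i)$ such that, at every profile,
\begin{equation}\label{eq:feas}
0\le a_i\le d_i\quad\forall i\in[n],\qquad\sum_{i\in[n]}a_i\in P,
\end{equation}
and $\E[a_i\mid d_i]=\frac12d_i$ for all $i\in[n]$.
\end{thrm}
\begin{proof}
Consider the arrays $(\E[a_i\mid d_i=d])_{i,d}$ produced by on-line rules satisfying \eqref{eq:feas}. They form a compact convex set. This set is down-closed, since any coordinate of $a_i$ may be scaled down by a factor depending on $d_i$. A non-negative array outside it is therefore separated from it by a non-negative linear functional. So it suffices to find, for arbitrary vectors $c_i(d)\in\R^E_+$, a rule satisfying \eqref{eq:feas} with
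\begin{equation}\label{eq:goal}
\E\Big[\sum_ic_i(d_i)\cdot a_i\Big]\ge\frac12\,\E\Big[\sum_ic_i(w_i)\cdot w_i\Big].
\end{equation}

Take $w=(w_1,\dots,w_n)$ independent of $(d_1,\dots,d_n)$. Let $V_w$ be the function of Lemma \ref{lem:cost} with data $w_i$ and $c_i(w_i)$, and put $\Phi(x)=\E_w[V_w(x)]$. Then $\Phi$ is non-negative, upper semicontinuous and satisfies \eqref{eq:cost}. Since $\sum_iw_i\in P$, the right side of \eqref{eq:goal} is $\frac12\Phi(0)$. Define
\[
U_i(x,d)=\max\Big\{c_i(d)\cdot a-\tfrac12\big[\Phi(x)-\Phi(x+a)\big]:\ 0\le a\le d,\ x+a\in P\Big\}.
\]
The maximum is attained by upper semicontinuity. Starting from $x^0=0$, let $a_i$ be a maximizer for $U_i(x^{i-1},d_i)$ and set $x^i=x^{i-1}+a_i$. This rule satisfies \eqref{eq:feas}, and by telescoping,
\begin{equation}\label{eq:split}
\sum_ic_i(d_i)\cdot a_i=\tfrac12\big[\Phi(0)-\Phi(x^n)\big]+\sum_iU_i(x^{i-1},d_i).
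\end{equation}

Let $z_1,\dots,z_n$ attain $V_w(x^n)$. Then $z_i$ is feasible for $U_i(x^{i-1},w_i)$. Inequality \eqref{eq:cost}, with $x=x^{i-1}$, $a=z_i$ and $b=x^n-x^{i-1}+\sum_{j<i}z_j$, gives
\[
\Phi(x^{i-1})-\Phi(x^{i-1}+z_i)\le\Phi\Big(x^n+\sum_{j<i}z_j\Big)-\Phi\Big(x^n+\sum_{j\le i}z_j\Big).
\]
The right sides sum to at most $\Phi(x^n)$. Hence
\[
\sum_iU_i(x^{i-1},w_i)\ge V_w(x^n)-\tfrac12\Phi(x^n).
\]
The vector $x^{i-1}$ is independent of $d_i$ and of $w_i$, so $U_i(x^{i-1},d_i)$ and $U_i(x^{i-1},w_i)$ have the same expectation. Also $\E[V_w(x^n)]=\E[\Phi(x^n)]$, as $x^n$ is independent of $w$. Thus the last sum in \eqref{eq:split} has expectation at least $\frac12\E[\Phi(x^n)]$, and \eqref{eq:goal} follows.
\end{proof}

\begin{Corollary}\label{cor:half}
If $P$ is substitutable, and in particular if it is a packing polytope with $\sigma(P)\le2$, then $\frac12W^*$ is implementable and $\rho(P)\ge\frac12$.
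\end{Corollary}
\begin{proof}
Apply Theorem \ref{thm:half} with $w_i=w_i^*(r)e_i$. On seeing $r_i$, draw $d_i$ from the conditional distribution of $w_i$ given $r_i$, using fresh randomness. The pairs $(r_i,d_i)$ are independent across $i$, so $\E[a_i\mid r_i,d_i]=\frac12d_i$ and $\E[a_i\mid r_i]=\frac12W_i^*(r_i)e_i$. Each $a_i$ is a multiple of $e_i$, and we define $q_i$ by
\[
q_ie_i=\E[a_i\mid r_1,\dots,r_i]=\E[a_i\mid r_1,\dots,r_n].
\]
This is an on-line policy with the required interim allocation. It is feasible because $P$ is convex.
\end{proof}

The hypothesis cannot be relaxed to $\sigma(P)\le3$, even without pooling.

\begin{example}\label{ex:three}
Let $P=\{x\in\R^4_+:\ x_1+x_2+x_4\le1,\ x_1+x_3+x_4\le1\}$. A polytope given by $K$ constraints besides non-negativity has $\sigma\le K+1$, since a point on an edge has at most $K+1$ positive coordinates. So $\sigma(P)\le3$.

Let $r_1=1$, let $r_2,r_3$ be uniform on $\{0,\frac23\}$, and let $r_4$ be $1/\varepsilon$ with probability $\varepsilon$ and $0$ otherwise. The prophet earns at least $1+(1-\varepsilon)\frac{13}{12}$. For an on-line policy, $r_3q_3\le r_3q_2+(q_3-q_2)^+$ and $r_3$ is independent of $q_2$. Therefore $\E[r_2q_2+r_3q_3]\le\E[\max(q_2,q_3)]$. Also $\E[r_4q_4]\le\E[1-q_1-\max(q_2,q_3)]$. The policy earns at most $1$, so $\rho(P)\le\frac{12}{25}$.
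\end{example}

\subsection{Three or More Coordinates}

Fix a packing polytope $P$. For a polytope $Q$ and $x\in Q$, let $N_Q(x)=\{y:\ y\cdot x=h_Q(y)\}$ be the normal cone, that is, the set of prices at which $x$ is optimal. Call a cone $C\subseteq\R^S$ \textbf{definable} if it is the projection onto $S$ of $N_Q(x)$, for some pool $Q$ over $\{P\}$ and some $x\in Q$ with $x_i>0$ for all $i\in S$. A definable cone is polyhedral. It lies in $\R^S_+$, because each $x_i$ with $i\in S$ can be lowered within $Q$.

\begin{lemma}\label{lem:rules}
Definable cones are closed under renaming and positive rescaling of coordinates, coordinate projections, and passing to non-empty faces. If $C\subseteq\R^S$ and $C'\subseteq\R^{S'}$ are definable, so is their conjunction $\{y\in\R^{S\cup S'}:\ y_S\in C,\ y_{S'}\in C'\}$.
\end{lemma}
\begin{proof}
Renaming and projection are immediate. Multiplying a coordinate by $\lambda$ in every summand divides the corresponding price by $\lambda$.

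A face of $C$ is the projection of a face of $N_Q(x)$. The latter is the normal cone at the relative interior points of some face of $Q$ containing $x$. Such a point can be chosen close enough to $x$ to be positive on $S$.

For the conjunction, let $(Q,x)$ and $(Q',x')$ define $C$ and $C'$, on coordinate sets $E$ and $E'$. Rename the coordinates in $E\setminus S$ and $E'\setminus S'$ so that $E\cap E'=S\cap S'$. The point $x+x'$ is positive on $S\cup S'$. It maximizes $y$ over $Q+Q'$ if and only if $y_E\in N_Q(x)$ and $y_{E'}\in N_{Q'}(x')$. Projecting onto $S\cup S'$ gives the conjunction.
\end{proof}

The next lemma turns a cone of prices back into a feasible region.

\begin{lemma}\label{lem:back}
Let $A$ be a $K\times n$ matrix with positive entries and rows $A_1,\dots,A_K$. If the cone generated by $(A_1,1),\dots,(A_K,1)$ is definable, then $\{z\in\R^n_+:Az\le\mathbf 1\}\in\langle\{P\}\rangle$.
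\end{lemma}
\begin{proof}
Let $(Q,x)$ define the cone on $S=[n+1]$. The cone is generated by the restrictions to $S$ of the normals of those inequalities of $Q$ that are tight at $x$. Hence $x+(z,-\delta)$ satisfies all these inequalities if and only if $Az\le\delta\mathbf 1$.

If $z\ge0$ and $Az\le\delta\mathbf 1$, then $\|z\|=O(\delta)$. For small $\delta>0$, the inequalities that are slack at $x$ therefore hold at $x+(z,-\delta)$ as well. Thus
\[
Q\big[x-\delta e_{n+1},[n]\big]=\{z\in\R^n_+:\ Az\le\delta\mathbf 1\}.
\]
Dilate every summand of $Q$, and the commitment, by $1/\delta$.
\end{proof}

We now build the arithmetic that is needed to define such cones.

\begin{lemma}\label{lem:scale}
If $\sigma(P)\ge2$, then $\{(a,b)\in\R^2_+:\ b=\lambda a\}$ is definable for every $\lambda>0$.
\end{lemma}
\begin{proof}
Take an edge whose direction $v$ has support $S$ with $|S|\ge2$. Its midpoint $x$ is positive on $S$. The cone $N_P(x)$ spans $v^\perp$, so its projection $C_v$ onto $S$ is a definable cone that spans $\{y\in\R^S:v\cdot y=0\}$.

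The cone $C_v$ is non-zero and lies in $\R^S_+$, so it has an extreme ray. A generator of this ray is orthogonal to $v$, and hence has at least two positive entries. Pass to the ray, project onto two such entries, and rescale.
\end{proof}

An edge provides a linear relation only for prices whose ratios lie in some range, which may be very narrow. The point of the next lemma is that this range can be widened as much as we wish.

\begin{lemma}\label{lem:add}
Suppose $\sigma(P)\ge3$, and let $M\ge1$. There are definable cones $\mathrm{Add}_M$ and $\mathrm{Ord}_M$ such that:
\begin{itemize}
\item[(a)] every $(a,b,c)\in\mathrm{Add}_M$ has $c=a+b$, and $(a,b,a+b)\in\mathrm{Add}_M$ whenever $a,b>0$ and $1/M\le a/b\le M$;
\item[(b)] every $(a,b)\in\mathrm{Ord}_M$ has $a\le b$, and $(a,b)\in\mathrm{Ord}_M$ whenever $0<a\le b\le Ma$.
\end{itemize}
\end{lemma}
\begin{proof}
\textbf{Step 1 (averaging nearby prices).} Take $v$, $S$ and $C_v$ as in the previous proof, now with $|S|\ge3$. The cone $C_v$ lies in $\R^S_+$ but in no coordinate hyperplane, so its relative interior points are positive. Rescale so that $\mathbf 1$ is one of them. The rescaled $v$ then has $\sum_iv_i=0$. Replacing $v$ by $-v$ if necessary, it has at least two negative entries.

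Split the negative coordinates into two non-empty groups, and let the positive coordinates form a third group. By Lemmas \ref{lem:rules} and \ref{lem:scale}, we may require the prices to be constant on each group, with values $a,b,c$ respectively, and project onto these values. On the resulting definable cone $T$, the equation $v\cdot y=0$ reads
\[
c=\theta a+(1-\theta)b
\]
for some $\theta\in(0,1)$. The cone $T$ contains every solution of this equation near $(1,1,1)$. So for some $\eta>0$, it contains every solution with $a,b>0$ and $|a-b|\le\eta\min(a,b)$.

\textbf{Step 2 (averaging distant prices).} Choose an integer $m\ge M/\eta$. On variables $y_0,\dots,y_{4m}$, impose for $0<j<4m$ the conditions
\[
(y_{j-1},y_{j+1},y_j)\in T\quad\text{for odd }j,\qquad(y_{j+1},y_{j-1},y_j)\in T\quad\text{for even }j.
\]
The associated equations say exactly that the increments $y_j-y_{j-1}$ equal $(1-\theta)\Delta$ for odd $j$ and $\theta\Delta$ for even $j$, for some real $\Delta$. Then $y_{2k}=y_0+k\Delta$, so $2y_{2m}=y_0+y_{4m}$.

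Conversely, let $y_0,y_{4m}>0$ have ratio in $[1/M,M]$. Use the increments above with $\Delta=(y_{4m}-y_0)/(2m)$. The sequence is monotone, and
\[
|y_{j+1}-y_{j-1}|=|\Delta|\le\frac{M}{2m}\min(y_0,y_{4m})\le\eta\min(y_{j-1},y_{j+1}).
\]
So all the conditions hold. Projecting and rescaling to $(y_0,y_{4m},2y_{2m})$ gives $\mathrm{Add}_M$.

\textbf{Step 3 (comparison).} Project $\mathrm{Add}_M$ onto $(a,c)$. This polyhedral cone lies in $\{0\le a\le c\}$ and contains $(1,1+1/M)$ and $(1,1+M)$. Let $\lambda\in[1,1+1/M]$ be the least $c$ for which it contains $(1,c)$. Dividing $c$ by $\lambda$ gives a cone in $\{a\le c\}$ that contains $(1,1)$ and $(1,(1+M)/\lambda)$. Since $(1+M)/\lambda\ge M$, it serves as $\mathrm{Ord}_M$.
\end{proof}

\begin{thrm}\label{thm:universal}
Let $P$ be a packing polytope with $\sigma(P)\ge3$. For every matrix $A$ with positive entries, $\{z\ge0:Az\le\mathbf 1\}$ is a residual of a pool of copies of $P$.
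\end{thrm}
\begin{proof}
By Lemma \ref{lem:back}, it suffices to show that the cone $C$ generated by the vectors $(A_k,1)$ is definable. Write
\[
C=\{y\in\R^{n+1}_+:\ \alpha^\ell\cdot y\le\beta^\ell\cdot y\quad\forall\ell\in[L]\}.
\]
Adding a multiple of $\mathbf 1$ to both $\alpha^\ell$ and $\beta^\ell$, we may assume that all coefficients are positive.

Introduce a variable for each term $\alpha^\ell_iy_i$ and $\beta^\ell_iy_i$, and tie it to $y_i$ by Lemma \ref{lem:scale}. Introduce a variable for each partial sum on either side of each inequality, and tie it to the previous partial sum and the next term by $\mathrm{Add}_M$. Finally, relate the two totals of each inequality by $\mathrm{Ord}_M$. Let $C_M$ be the projection onto $y$ of the conjunction of these relations. It is definable by Lemma \ref{lem:rules}, and $C_M\subseteq C$ for every $M$.

The generators of $C$ are positive, so the ratios $y_i/y_j$ are bounded on $C\setminus\{0\}$. The ratios between all the terms and partial sums are then bounded there too. If $M$ exceeds this bound, the true values of the auxiliary variables satisfy every relation. Hence $C_M=C$.
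\end{proof}

The commitment in this construction uses coordinates that remain open. If triangles may be added to the pool, it can be placed entirely on requests that have already left. Given $R=Q[x,S]$, choose $u>0$ with $R\subseteq[0,u]^S$. For each $i\in S$, add the triangle $\{z_i,z_{i'}\ge0:\ z_i+z_{i'}\le u\}$, where $i'$ is a new coordinate. Commit $x+u\sum_{i\in S}e_i$ and leave only the new coordinates open. The residual is again $R$, which now appears as a continuation of the on-line problem on the pool.

\subsection{The Trichotomy}

It remains to exhibit hard instances with positive matrices. We use the standard example in which only one group of requests can be served \citep{BIK,KW}, and check that fractional service does not help.

\begin{prop}\label{prop:hard}
For every integer $m\ge2$ there is a matrix $A$ with positive entries and $n=m(2m)^m$ columns such that $\rho(\{z\ge0:Az\le\mathbf 1\})<4/m$.
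\end{prop}
\begin{proof}
Divide the requests into $(2m)^m$ groups of size $m$, and let
\[
P_m=\Big\{z\ge0:\ \sum_{G}\max_{i\in G}z_i\le1\Big\},
\]
where $G$ ranges over the groups. Let each reward be $1$ with probability $\frac1{2m}$ and $0$ otherwise. With probability at least $1-1/e$, all rewards of some group equal $1$. So the prophet earns at least $(1-1/e)m$.

Consider an on-line policy, and let $L_i$ be the event that all later rewards in the group of $i$ are zero. This event has probability at least $\frac12$ and is independent of $r_iq_i$. In each group, at most one $i$ satisfies both $r_i=1$ and $L_i$. Therefore
\[
\E\Big[\sum_ir_iq_i\Big]\le2\,\E\Big[\sum_ir_iq_i\mathbf 1_{L_i}\Big]\le2\,\E\Big[\sum_G\max_{i\in G}q_i\Big]\le2.
\]

The polytope $P_m$ is given by a $0/1$ matrix with one row for each way of choosing a request from every group. Add $\frac1{10n}$ to every entry. The new polytope lies between $P_m/1.1$ and $P_m$, so its factor is at most $2.2/((1-1/e)m)<4/m$.
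\end{proof}

\begin{thrm}\label{thm:tri}
Let $\mathcal F$ be a non-empty family of packing polytopes, and let $s=\sup_{P\in\mathcal F}\sigma(P)$. Then
\[
\rho^*(\mathcal F)=\begin{cases}1&\text{if }s\le1,\\ \frac12&\text{if }s=2,\\ 0&\text{if }s\ge3.\end{cases}
\]
In the last case, for infinitely many $n$, some member of $\langle\mathcal F\rangle$ with $n$ requests has factor $O(\log\log n/\log n)$.
\end{thrm}
\begin{proof}
Suppose $s\le1$, and let $R\in\langle\mathcal F\rangle$. By Lemma \ref{lem:closed}, its edges are parallel to the axes. At a vertex $u$ maximizing the sum of the coordinates, every edge leaving $u$ lowers a coordinate. So $R$ is the box $[0,u]$, and choosing $u$ matches the prophet.

Suppose $s=2$. Lemma \ref{lem:closed} and Corollary \ref{cor:half} give $\rho^*(\mathcal F)\ge\frac12$. For a member $P$ with $\sigma(P)=2$, the ray through $(1,1,1)$ is definable by Lemmas \ref{lem:rules} and \ref{lem:scale}. By Lemma \ref{lem:back}, the triangle $\{z\ge0:z_1+z_2\le1\}$ belongs to $\langle\mathcal F\rangle$. Let $r_1=1$, and let $r_2$ be $1/\varepsilon$ with probability $\varepsilon$ and $0$ otherwise. An on-line policy earns at most $1$ and the prophet earns $2-\varepsilon$, so $\rho^*(\mathcal F)\le\frac12$.

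The case $s\ge3$ follows from Theorem \ref{thm:universal} and Proposition \ref{prop:hard}, in which $m=\Theta(\log n/\log\log n)$.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Networks with Gains and Losses}

Consider a directed graph without self-loops, with a supply $b_v\ge0$ at each node $v$. Arc $\ell$ takes in a flow $f_\ell\in[0,u_\ell]$ at its tail and delivers $\gamma_\ell f_\ell$ at its head, where $\gamma_\ell>0$. Requests sit at the nodes of a set $S$. A vector $z\in\R^S_+$ is \emph{deliverable} if some flow satisfies
\[
z_v\le b_v+\sum_{\ell\text{ into }v}\gamma_\ell f_\ell-\sum_{\ell\text{ out of }v}f_\ell\qquad\text{for every node }v.
\]
Service levels are irrevocable, while the flow that delivers them may be revised.

\begin{Corollary}\label{cor:net}
For every such network, the deliverable vectors form a packing polytope with $\sigma\le2$. Hence $\frac12W^*$ is implementable.
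\end{Corollary}
\begin{proof}
For an arc $\ell$ from $v$ to $v'$, let $T_\ell=\{(x_v,x_{v'})\ge0:\ x_v+x_{v'}/\gamma_\ell\le u_\ell\}$. Its maximal points are $(u_\ell-f_\ell,\gamma_\ell f_\ell)$ for $f_\ell\in[0,u_\ell]$. Let $Q=[0,b]+\sum_\ell T_\ell$, and commit $x_v=\sum_{\ell\text{ out of }v}u_\ell$ at each node. Then $x\in Q$, and $x+z\in Q$ exactly when $z$ is deliverable. Apply Lemma \ref{lem:closed} and Corollary \ref{cor:half}.
\end{proof}

The same proof allows non-decreasing concave piecewise linear gain functions, since every polygon has $\sigma\le2$. Even a very small network can lie outside the reach of the polymatroid and Minkowski sum results.

\begin{example}
Request 3 sits at a source with supply $3$. Two arcs lead from the source to a hub, one lossless with capacity $1$ and one with gain $\frac12$ and capacity $2$. Requests 1 and 2 are fed from the hub by lossless arcs of capacity $1$. The deliverable set is
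\[
P=\{z\ge0:\ z_1\le1,\ z_2\le1,\ z_1+z_2+z_3\le3,\ 2z_1+2z_2+z_3\le4\}.
\]
We claim that $P$ is not a Minkowski sum of rescaled polymatroids, a class that includes knapsacks.

The edge from $(1,0,2)$ to $(0,1,2)$ lies in two triangular facets, whose third vertices are $(0,0,3)$ and $(1,1,0)$. In any Minkowski decomposition of $P$, some summand contributes positive length to this edge. Faces of a sum are sums of faces, and a summand of a triangle is a point or a homothetic triangle. So this summand has faces homothetic to both facets. It thus has edges parallel to both $(1,0,-1)$ and $(1,0,-2)$. But the edges of a polymatroid are parallel to vectors $e_i$ or $e_i-e_j$. After rescaling, it has at most one edge direction with support $\{1,3\}$.
\end{example}

\subsection{Bundles and Reward-Dependent Consumption}\label{sec:bundles}

Theorem \ref{thm:half} also covers requests with non-linear valuations. A function $g:\R^E_+\to\R_+$ has \emph{diminishing returns} if $g(x+a)-g(x)$ is non-increasing in $x$ for each $a\ge0$. We use the following fact from \citet[Lemma 3.6]{OSS}. If such a function is non-decreasing, $d$ is fixed, and a random vector $a$ satisfies $0\le a\le d$ and $\E[a]\ge\frac12d$, then $\E[g(a)]\ge\frac12g(d)$.

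\begin{Corollary}
Suppose each request $i$ independently draws a continuous non-decreasing valuation $g_i$ with diminishing returns from a known finite distribution. If the total of the allocated bundles must lie in a substitutable region, then a randomized on-line policy earns at least half of the expected optimal welfare.
\end{Corollary}
\begin{proof}
Let $w_i$ be the bundle that the prophet gives to $i$. On seeing $g_i$, draw $d_i$ from the conditional distribution of $w_i$ given $g_i$, and allocate the bundle $a_i$ of Theorem \ref{thm:half}. Conditionally on $(g_i,d_i)$, we have $a_i\le d_i$ and $\E[a_i]=\frac12d_i$. Hence $\E[g_i(a_i)]\ge\frac12\E[g_i(d_i)]=\frac12\E[g_i(w_i)]$.
\end{proof}

For instance, take $g_i(a)=r_ia_k/\lambda$, where the coordinate $k$ and the consumption rate $\lambda>0$ are revealed together with $r_i$ and may be correlated with it. In a network, a request may thus appear at a random node with a random efficiency, and the factor remains $\frac12$.

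\section{Concluding Remarks}

Among packing polytopes, prophet inequalities survive pooling and commitment exactly when no edge changes more than two coordinates, and the classical factor $\frac12$ then always suffices. We have not addressed the cost of computing the policies.

Two questions remain open. First, Theorem \ref{thm:universal} relies on a flat edge, and we do not know whether Theorem \ref{thm:tri} extends to curved regions. Second, commitments can increase $\sigma$ once it exceeds two, so Theorem \ref{thm:tri} does not rule out a lower bound on $\rho(P)$ in terms of $\sigma(P)$ alone. The factors $\frac12$ and $\frac1{K+1}$ of \citet{BPV}, and Corollary \ref{cor:half}, are all consistent with $\rho(P)\ge1/\sigma(P)$. No better order is possible, since the polytope $P_m$ of Proposition \ref{prop:hard} has $\sigma\le2m$ and $\rho<4/m$.

\end{document}
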